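# Bounds on the Selection of Loop Formulas for Programs with Black-Box Monotone Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well loop formulas can be chosen when stable models are computed by repeated calls to a solver, as in the *pbmodels* algorithm of Liu and Truszczyński. We consider all strategies that access monotone constraints only by evaluating them. We count evaluations, added formulas and solver calls, and leave other computation free. Let a program of polynomial size have $n$ atoms, and suppose that some $k$ loop formulas remove all its supported models that are not stable. For every fixed $\eta>0$, the optimal worst-case cost is $n^{\Theta(k)}$ for $1\le k\le n^{1/2-\eta}$, and $2^{\Theta(\sqrt{n\log k})}$ for $n^{1/2+\eta}\le k\le 2^n$. The lower bounds use no complexity assumption and cover randomized strategies. By comparison, *pbmodels* can need $2^{\Omega(n)}$ solver calls already for $k=1$. The second upper bound rests on a theorem about weak $\varepsilon$-nets for union-closed families of sets.

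## 1. Introduction

We study the method of Liu and Truszczyński (2006) for computing stable models of programs with monotone constraints. They proved that the stable models of a finite program are the models of its completion that satisfy all loop formulas. Their algorithm *pbmodels*, which follows Lin and Zhao (2004), gives the completion to a solver. Whenever the solver returns a model that is not stable, the algorithm adds the formulas of certain *terminating* loops and tries again.

Liu and Truszczyński point out that exponentially many loop formulas may be needed. A long run can have two causes, however. The program may have no small sufficient set of loop formulas, or the algorithm may fail to find one. The first cause is well studied (Lifschitz & Razborov, 2006). The second is the one that a better choice of loops could remove, and it is our subject.

Let $P$ have $n$ atoms, and let $\kappa(P)$ be the least number of loop formulas that, together with the completion, characterize its stable models. We first observe that *pbmodels* can make $2^{\Omega(n)}$ calls when $\kappa(P)=1$. The same happens if it selects minimal unfounded sets, as Gebser, Lee, and Lierler (2011) propose.

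We then determine how much any other choice can gain. The theory of Liu and Truszczyński uses only the domain of a constraint and its satisfaction relation. Accordingly, we let a *strategy* see the rules and the domains, and evaluate constraints on sets of its choice. It may remember all earlier models, use random bits, and add the formula of any set of atoms. Its *cost* is the number of evaluations, added formulas and solver calls. For programs of polynomial size with $\kappa(P)\le k$, and every fixed $\eta>0$, we prove that the optimal worst-case cost is

$$
n^{\Theta(k)}\quad\text{if } 1\le k\le n^{1/2-\eta},
\qquad\qquad
2^{\Theta(\sqrt{n\log k})}\quad\text{if } n^{1/2+\eta}\le k\le 2^n .
$$

For example, when $n$ loop formulas suffice, the worst-case cost can be reduced from $2^{\Theta(n)}$ to $2^{\Theta(\sqrt{n\log n})}$, and no further. The lower bounds hold even if the solver returns the lexicographically first model, or a uniformly random one.

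The hardest step is the upper bound for large $k$. We show that for every probability distribution on the nonempty subsets of an $n$-element set, some list of $2^{O(\sqrt{n\log(n/\varepsilon)})}$ sets contains a member of every union-closed family of probability at least $\varepsilon$.

The resulting strategy does a great deal of uncharged computation. We therefore also give two strategies whose running time outside the solver is $n^k$ and $(nk)^{O(\sqrt n)}$, respectively, up to polynomial factors. All the upper bounds apply in particular to normal programs and to *lparse* programs. The lower bounds depend on the black-box access to constraints.

## 2. Preliminaries

We recall the notions we need from Liu and Truszczyński (2006). We write $[m]=\{1,\dots,m\}$, and $\log$ denotes the logarithm to base 2.

**Constraints and programs.** A *constraint* is a pair $A=(X,C)$, where $X$, its *domain*, is a finite set of atoms and $C$ is a family of subsets of $X$. We write $M\models A$ if $M\cap X\in C$. The constraint is *monotone* if $M\models A$ and $M\subseteq M'$ imply $M'\models A$. The constraint $\ell X$ requires at least $\ell$ atoms of $X$. An atom $a$ stands for $1\{a\}$, and $\bot$ stands for $(\emptyset,\emptyset)$.

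A *program* $P$ is a finite set of rules

$$A\leftarrow A_1,\dots,A_s,\mathbf{not}(A_{s+1}),\dots,\mathbf{not}(A_t)$$

built of monotone constraints. The domain of the head of a rule $r$ is denoted by $\mathit{hset}(r)$. We write $\mathit{At}(P)$ for the set of atoms of $P$, and $|P|$ for the number of occurrences of constraints in $P$. We assume $|\mathit{At}(P)|\ge2$. All interpretations are subsets of $\mathit{At}(P)$.

**Supported and stable models.** A model $M$ of $P$ is *supported* if each of its atoms lies in $\mathit{hset}(r)$ for some rule $r$ whose body holds in $M$. The supported models are exactly the models of the completion $\mathit{Comp}(P)$.

For a model $M$, consider the rules whose negated literals hold in $M$. Let $N$ be the least set such that $\mathit{hset}(r)\cap M\subseteq N$ for each such rule $r$ whose non-negated body constraints hold in $N$. We put $M^-=M\setminus N$. The model $M$ is *stable* if $M^-=\emptyset$.

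**Loop formulas.** The graph $G_P$ has an edge from $u$ to $v$ if, for some rule $r$, we have $u\in\mathit{hset}(r)$ and $v$ is in the domain of a non-negated body constraint of $r$. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph. Singletons are loops.

Let $L$ be any nonempty set of atoms. A rule $r$ *supports $L$ externally* in $M$ if $\mathit{hset}(r)\cap L\ne\emptyset$, the non-negated body constraints of $r$ hold in $M\setminus L$, and the negated literals of $r$ hold in $M$. We say that $M$ *violates* $L$ if $M\cap L\neq\emptyset$ and no rule supports $L$ externally in $M$. The *loop formula* $LP(L)$ is false exactly in the interpretations that violate $L$. (We read the restricted constraint $A_{|L}$ of Liu and Truszczyński as having the atoms of $L$ removed from its domain. This makes it monotone, as their proof requires.)

We use the following theorem of Liu and Truszczyński (2006): *a supported model of $P$ is stable if and only if it violates no loop.*

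### 2.1 Violated Sets

The first lemma is the only property of loop formulas that our upper bounds need, apart from soundness.

**Lemma 1.** *Let $W$ be a nonempty set of atoms. If $M$ does not violate $W$, then there is an atom $v\in W$ such that $M$ violates no set $L$ with $v\in L\subseteq W$. At most $|P|$ evaluations of constraints suffice to decide whether $M$ violates $W$ and, if it does not, to find $v$.*

*Proof.* If $M\cap W=\emptyset$, any $v\in W$ will do. Otherwise, we check each rule for external support of $W$. If $r$ provides it, we take $v\in\mathit{hset}(r)\cap W$. For $v\in L\subseteq W$ we have $M\setminus W\subseteq M\setminus L$. By monotonicity, $r$ supports $L$ externally. □

We call $v$ a *pivot* of $W$ for $M$. If $M$ violates some subset of $W$, then repeatedly deleting pivots from $W$ leads to the greatest such subset.

**Lemma 2.** *If $M$ violates $L$, then $M$ violates a strongly connected component of the subgraph of $G_P$ induced by $L$.*

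*Proof.* Choose a component $K$ that meets $M$ and from which no other component meeting $M$ is reachable. Let $A$ be a non-negated body constraint of a rule $r$ with $\mathit{hset}(r)\cap K\ne\emptyset$. Every atom of $L\cap M$ in the domain of $A$ is a successor of an atom of $K$, and so lies in $K$. Thus $M\setminus K$ and $M\setminus L$ agree on the domain of $A$. Since $r$ does not support $L$ externally, it does not support $K$ externally either. □

It follows that stable models satisfy $LP(L)$ for every nonempty set $L$.

### 2.2 Strategies

**Definition 1.** A family of loops is *sufficient* for $P$ if every supported model of $P$ that is not stable violates one of them. We denote the least size of a sufficient family by $\kappa(P)$.

**Definition 2.** A *strategy* receives the rules of $P$, with each constraint given only by a name and a domain. It maintains a theory, initially $\mathit{Comp}(P)$, and performs operations of three kinds.

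1. A *test* asks whether a chosen set satisfies a chosen constraint.
2. An *addition* extends the theory by $LP(L)$, for a chosen nonempty $L\subseteq\mathit{At}(P)$.
3. A *call* asks the solver for a model of the theory.

The run ends when a call returns a stable model or reports that the theory has no model. Its *cost* is the number of operations. Each operation may depend arbitrarily on earlier answers and on random bits.

Tests must be counted, as otherwise a strategy could read the constraints in full and add an optimal family. By Lemma 2, any addition can be replaced by at most $|\mathit{At}(P)|$ additions of loops whose formulas together imply it. Thus our upper bounds also hold, up to this factor, for strategies that add only loops.

Solvers are assumed to be complete. The upper bounds hold for every solver. The lower bounds hold for every *ordered* solver, that is, one that returns the first model in a linear order of the interpretations. The order is either fixed in advance or drawn uniformly at random at each call.

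**Example.** Given a non-stable model $M$, *pbmodels* adds the formulas of the terminating loops of $M^-$. These are the components without outgoing edges in the subgraph induced by $M^-$. Consider the following program with $5m+1$ atoms, where $i$ ranges over $[m]$:

$$
\begin{array}{llll}
0\{s_1,\dots,s_m\}\leftarrow & \bot\leftarrow\mathbf{not}(a) & & \\
u_i\leftarrow a & v_i\leftarrow a & a\leftarrow u_i,s_i & a\leftarrow v_i,\mathbf{not}(s_i)\\
x_i\leftarrow a & y_i\leftarrow a & x_i\leftarrow s_i & y_i\leftarrow\mathbf{not}(s_i)
\end{array}
$$

$$a\leftarrow u_1,v_1,x_1,\dots,x_m,y_1,\dots,y_m .$$

For each $S\subseteq[m]$ there is one supported model $M_S$. It contains all atoms except the $s_i$ with $i\notin S$. The model $M_S$ violates $L$ exactly when

$$
\{a\}\cup\{u_i:i\in S\}\cup\{v_i:i\notin S\}\ \subseteq\ L\ \subseteq\ L^*\cup\{x_i:i\notin S\}\cup\{y_i:i\in S\},
$$

where $L^*=\{a,u_1,v_1,\dots,u_m,v_m\}$. Every $M_S$ violates the loop $L^*$, so there are no stable models and $\kappa(P)=1$.

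The set on the right is $M_S^-$. It is strongly connected, so *pbmodels* selects it. The set on the left is the only minimal set that $M_S$ violates. Neither set is violated by any other supported model. Hence both ways of selecting loops add $2^m$ formulas, whatever the solver does. △

## 3. A Lower Bound for All Strategies

We hide $k$ small loops in a program that otherwise needs many loop formulas. The hidden loops cover all supported models, but an operation chosen without knowing them is unlikely to detect them.

Fix positive integers $m$ and $\ell<m/2$. The atoms are $g,x_1,\dots,x_m,d_1,\dots,d_m$. For $I\subseteq[m]$, we put $x_I=\{x_i:i\in I\}$ and $d_I=\{d_i:i\in I\}$. Given monotone constraints $A$ and $B$ with domains $x_{[m]}$ and $d_{[m]}$, we form the program

$$
\begin{array}{ll}
\ell\{d_1,\dots,d_m\}\leftarrow\qquad & \bot\leftarrow B\\
x_i\leftarrow d_i & x_i\leftarrow g\qquad(i\in[m])\\
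g\leftarrow A & \bot\leftarrow\mathbf{not}(g).
\end{array}
$$

The program $P_0$ uses the constraints $A_0$ and $B_0$, where $x_I\models A_0$ if $|I|\ge m/2$, and $d_I\models B_0$ if $|I|>\ell$.

For a tuple $\mathcal S=(S_1,\dots,S_k)$ of subsets of $[m]$, the program $P_{\mathcal S}$ uses the following monotone constraints:

- $x_I\models A_{\mathcal S}$ if $|I|\ge m/2$ and $I$ meets every $S_j$;
- $d_I\models B_{\mathcal S}$ if $|I|>\ell$, or if $|I|=\ell$ and $I$ meets every $S_j$.

For $D\subseteq[m]$ with $|D|=\ell$, let $M_D=\{g\}\cup x_{[m]}\cup d_D$. The supported models of $P_0$ are all the sets $M_D$. If all $S_j$ are nonempty, the supported models of $P_{\mathcal S}$ are the sets $M_D$ such that $D$ is disjoint from some $S_j$. If some $S_j$ is empty, then $P_{\mathcal S}$ has no supported models.

**Lemma 3.** *In each of these programs, $M_D$ violates $L$ if and only if $L=\{g\}\cup x_S$ for a set $S$ with $S\cap D=\emptyset$ and $x_{[m]\setminus S}\not\models A$. Moreover:*

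1. *$P_{\mathcal S}$ has no stable models, and $\kappa(P_{\mathcal S})\le k$.*
2. *$P_0$ has no stable models, and each set is violated by at most a $2^{-\ell}$ fraction of its supported models.*

*Proof.* A set containing some $d_i$ is supported externally by the first rule. A set containing some $x_i$ but not $g$ is supported externally by $x_i\leftarrow g$. The remaining nonempty sets have the form $\{g\}\cup x_S$. Such a set is supported externally by $x_i\leftarrow d_i$ exactly when $i\in S\cap D$, by $g\leftarrow A$ exactly when $x_{[m]\setminus S}\models A$, and by no other rule.

(1) The sets $\{g\}\cup x_{S_j}$ are loops, and $x_{[m]\setminus S_j}\not\models A_{\mathcal S}$. So every supported model violates one of them.

(2) Since $\ell<m/2$, the model $M_D$ violates $\{g\}\cup x_{[m]\setminus D}$. If $M_D$ violates $\{g\}\cup x_S$, then $D$ is contained in $[m]\setminus S$, which has fewer than $m/2$ elements. There are at most $2^{-\ell}\binom m\ell$ such sets $D$. □

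**Lemma 4.** *Let $T$ be an integer with $1\le T<2^\ell$, and let $p\in[0,1]$ satisfy*

$$
8kT(1-p)^{m/2}\le1\qquad\text{and}\qquad 4T\bigl(1-(1-p)^\ell\bigr)^k\le1. \tag{1}
$$

*For every strategy and every ordered solver there is a tuple $\mathcal S$ such that, with probability at least $1/2$, the cost on $P_{\mathcal S}$ exceeds $T$.*

*Proof.* Fix the random choices of the strategy and the solver, and consider the first $T$ operations on $P_0$. By Lemma 3(2), the run does not end during these operations.

Let $\mathcal I$ consist of $[m]$, the index sets on which $A_0$ is tested, and the sets $\{i:x_i\notin L\}$ for the added sets $L$. Let $\mathcal D$ consist of the index sets on which $B_0$ is tested and the sets $D$ for which $M_D$ is returned. Then $|\mathcal I|\le2T$ and $|\mathcal D|\le T$.

Choose $\mathcal S$ by putting each $i$ into each $S_j$ independently with probability $p$. The constraints $A_{\mathcal S}$ and $A_0$ differ on $x_I$ only if $|I|\ge m/2$ and $I$ misses some $S_j$. This has probability at most $k(1-p)^{m/2}$. The constraints $B_{\mathcal S}$ and $B_0$ differ on $d_D$ only if $|D|=\ell$ and $D$ meets every $S_j$. This has probability at most $(1-(1-p)^\ell)^k$. By (1), with probability at least $1/2$ there is no difference for any $I\in\mathcal I$ or $D\in\mathcal D$.

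Suppose there is none. We show by induction that the first $T$ operations on $P_{\mathcal S}$ and on $P_0$, and their answers, coincide. The strategy receives the same input in both runs, and tests have the same answers.

Consider a call. Since $[m]\in\mathcal I$, all $S_j$ are nonempty. By Lemma 3 and the choice of $\mathcal I$, each added set is violated by the same sets $M_D$ in both programs. So the models of the theory for $P_{\mathcal S}$ are those models $M_D$ of the theory for $P_0$ that do not satisfy $B_{\mathcal S}$. The model returned for $P_0$ is one of them, because its index set is in $\mathcal D$. It is therefore the first model for $P_{\mathcal S}$ too. By Lemma 3(1) it is not stable, so the run continues.

Thus, for every outcome of the random choices, the cost exceeds $T$ with probability at least $1/2$ over $\mathcal S$. Averaging gives the required tuple. □

**Theorem 1.** *Fix a strategy and an ordered solver. For each bound below there is a program $P$ with at most $n$ atoms, $|P|\le3n$, $\kappa(P)\le k$ and no stable models, on which the cost exceeds that bound with probability at least $1/2$.*

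1. *The bound $\bigl(n/(12k\log n)^2\bigr)^k$, for all $n\ge8$ and $k\ge1$.*
2. *The bound $2^{c_\eta\sqrt{n\log k}}$, for all $\eta>0$, $n\ge n_\eta$ and $n^{1/2+\eta}\le k\le2^n$. Here $c_\eta>0$ and $n_\eta$ depend only on $\eta$.*

*Proof.* Let $m=\lfloor(n-1)/2\rfloor\ge n/3$. Then $|P_{\mathcal S}|=4m+7\le3n$. For an integer $T\geq 1$ specified below, we put

$$\ell=\lfloor\log T\rfloor+1,\qquad p=\frac2m\ln(8kT).$$

Then $T<2^\ell$, and the first inequality in (1) holds if $p\le1$. To apply Lemma 4, it remains to check that $p\le1$, that $\ell<m/2$, and that the second inequality in (1) holds.

(1) Let $T$ be the integer part of the bound. If $T=0$, the claim is trivial, as every run makes a call. Otherwise $k\log n\le\sqrt n/12$. Since $T\le n^k$, we have $\ell\le2k\log n<m/2$ and $\ln(8kT)\le3k\log n$. Hence

$$p\le p\ell\le 36(k\log n)^2/n\le1/4.$$

Finally, $T(1-(1-p)^\ell)^k\le T(p\ell)^k\le4^{-k}\le 1/4$.

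(2) We may assume $\eta\le1/2$. Let $c=\sqrt\eta/12$, and suppose first that $\log k\le c^2n$. Put $t=c\sqrt{n\log k}$ and $T=\lfloor2^t\rfloor$. Then $\log k\le t\le c^2n$, and $t\ge3$ for large $n$. So $\ell\le2t<m/2$ and $p\le18t/n\le1/2$. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$,

$$(1-p)^\ell\ge4^{-36t^2/n}=k^{-\eta/2}.$$

It follows that $(1-(1-p)^\ell)^k\le\exp(-k^{1-\eta/2})$. We also have $\sqrt n\le k^{1/(1+2\eta)}\le k^{1-\eta}$. Thus, for large $n$,

$$\ln(4T)\le2t\le k^{1-\eta}\sqrt{\log k}\le k^{1-\eta/2},$$

which gives the second inequality in (1).

If $\log k>c^2n$, we apply this argument to $k'=\lfloor2^{c^2n}\rfloor\le k$. For large $n$, we have $k'\geq n^{1/2+\eta}$ and $\log k'\ge c^2n/2\ge(c^2/2)\log k$. So $c_\eta=c^2/2$ works in both cases. □

## 4. Weak Nets for Union-closed Families

A family of sets is *union-closed* if it contains the union of any two of its members. Let $V$ have $n$ elements, and let $\mu$ be a probability distribution on the nonempty subsets of $V$. A *weak $\varepsilon$-net* for $\mu$ is a family of nonempty subsets of $V$ that shares a member with every union-closed family $\mathcal U$ such that $\mu(\mathcal U)\ge\varepsilon$.

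We will build a net from unions of random sets. The following lemma says that the union of the first $i$ of $j$ independent sets cannot, for every $i$, reveal much more than $n/j$ bits about the $i$th set. Describing the chain of unions directly takes about $n\log j$ bits. The proof reduces this to $O(n)$, which is what makes the exponent in Theorem 2 sharp.

We write $\mathrm{KL}(\pi\|\sigma)$ for relative entropy, in nats. We use its chain rule and the standard inequality

$$
\mathbb E_\pi F\le \mathrm{KL}(\pi\|\sigma)+\ln\mathbb E_\sigma e^{F}. \tag{2}
$$

**Lemma 5.** *Let $\rho$ be a distribution on the subsets of $V$, and let $j\ge1$. For each $Y\subseteq V$, let $\mathcal F(Y)$ be a family with $\rho(\mathcal F(Y))\le e^{-11n/j}$. Draw $L_1,\dots,L_j$ independently from $\rho$, and put $Y_i=L_1\cup\dots\cup L_i$. Then*

$$\Pr\bigl[L_i\in\mathcal F(Y_i)\text{ for all }i\in[j]\bigr]<e^{-n/j}.$$

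*Proof.* Let $\sigma=\rho^j$, and let $E$ be the event in question. Suppose that $\sigma(E)\ge e^{-n/j}$, and let $\pi$ be $\sigma$ conditioned on $E$. Then $\mathrm{KL}(\pi\|\sigma)=\ln(1/\sigma(E))\le n/j$.

We view an outcome as a 0–1 matrix with rows $L_1,\dots,L_j$. Let $Z_v\in\{0,1\}^j$ be the column of $v\in V$, and let $Z_J$ be the submatrix formed by the columns in $J\subseteq V$.

*Step 1: fixing a few columns.* Let $f(J)$ be the relative entropy between the distributions of $Z_J$ under $\pi$ and under $\sigma$. Then $f(\emptyset)=0$ and $f(J)\le f(V)\le n/j$. Choose $J$ to maximize $f(J)-|J|$. Then $|J|\le f(J)\le n/j$, so $Z_J$ has at most $n$ entries. For every $v\in V$, the chain rule and the choice of $J$ give

$$
\mathbb E_{z}\,\mathrm{KL}\bigl(\pi(Z_v\mid Z_J=z)\,\big\|\,\sigma(Z_v\mid Z_J=z)\bigr)=f(J\cup\{v\})-f(J)\le1, \tag{3}
$$

where $z$ is distributed as $Z_J$ under $\pi$.

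*Step 2: guessing first occurrences.* Fix $v\in V$ and a value $z$ of $Z_J$ with positive probability under $\sigma$. The condition $Z_J=z$ restricts each row separately. So, under $\sigma$ and this condition, the entries of $Z_v$ are independent. Let $p_1,\dots,p_j$ be their means, and put

$$\Lambda_i=p_1+\dots+p_{i-1},\qquad w_i=w_i(v,z)=\tfrac12e^{-\Lambda_i}.$$

We define a random variable $q_v$ as follows. If $Z_v$ is the zero column, then $q_v=1$. If its first 1 is in row $\tau$, then

$$q_v=w_\tau\prod_{i>\tau,\ v\in L_i}(1-w_i).$$

Since each $p_i\le1$, comparison with an integral gives, for $\theta>0$,

$$\sum_ip_ie^{-\theta\Lambda_i}\le e^\theta\int_0^\infty e^{-\theta x}\,dx=e^\theta/\theta .$$

The first 1 is in row $\tau$ with probability at most $p_\tau e^{-\Lambda_\tau}$. Also, $(1-w)^{-1/2}\le1+w$ for $0\le w\le1/2$. Therefore

$$
\begin{aligned}
\mathbb E_\sigma\bigl[q_v^{-1/2}\mid Z_J=z\bigr]
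&\le1+\sum_\tau p_\tau e^{-\Lambda_\tau}\cdot\sqrt2\,e^{\Lambda_\tau/2}\prod_{i>\tau}(1+p_iw_i)\\
&\le1+\sqrt2\cdot2\sqrt e\cdot e^{e/2}<e^3 .
\end{aligned}
$$

We apply (2) to $F=\frac12\ln(1/q_v)$, conditionally on $Z_J=z$, and average over $z$. By (3),

$$
\mathbb E_\pi\ln(1/q_v)\le2(1+3)=8\qquad\text{for every }v\in V. \tag{4}
$$

*Step 3: generating the sets backwards.* Consider the following experiment. Choose a 0–1 matrix $z$ with $j$ rows and columns $J$, and a set $Y'_j\subseteq V$, both uniformly. For $i=j,\dots,1$, do two things:

- draw $L'_i$ from $\rho$ conditioned on $\mathcal F(Y'_i)$;
- obtain $Y'_{i-1}$ from $Y'_i$ by deleting each $v\in L'_i$ independently with probability $w_i(v,z)$.

Output $(L'_1,\dots,L'_j)$. If some step is undefined, abort.

Let $x=(L_1,\dots,L_j)\in E$ with $\sigma(x)>0$. We bound the probability of one way to output $x$. The experiment chooses $z=Z_J(x)$ and $Y'_j=Y_j$ with probability at least $4^{-n}$. Given $Y'_i=Y_i$, it draws $L_i$ with probability at least $e^{11n/j}\rho(L_i)$. It then reaches $Y'_{i-1}=Y_{i-1}$, where $Y_0=\emptyset$, if it deletes exactly those elements of $L_i$ that first occur in row $i$. The product over all $i$ of the probabilities of these deletion outcomes is $\prod_vq_v(x)$.

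Summing over $x\in E$, and using Jensen's inequality and (4), we obtain

$$
1\ \ge\ 4^{-n}e^{11n}\,\sigma(E)\;\mathbb E_\pi\prod_vq_v\ \ge\ 4^{-n}e^{11n}e^{-n}e^{-8n}=(e^2/4)^n>1,
$$

a contradiction. □

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Every distribution $\mu$ on the nonempty subsets of an $n$-element set has a weak $\varepsilon$-net of size $2^{O(\sqrt{n\log(n/\varepsilon)})}$.*

*Proof.* Let $\lambda=\ln(2n/\varepsilon)$. If $\lambda>n$, we take all nonempty sets. Otherwise, we put

$$
j=\bigl\lfloor\sqrt{n/\lambda}\bigr\rfloor,\qquad\delta=e^{-11n/j},\qquad\gamma=\tfrac12(\varepsilon/2)^j,\qquad s=\lceil2n/\delta\rceil .
$$

Then $\delta\ge e^{-22\sqrt{n\lambda}}$ and $\gamma\ge\frac12e^{-\sqrt{n\lambda}}$. Moreover, $n/j\ge j\ln(2n)\ge\ln(2\,j!)$.

We define a distribution $\nu$ as follows. Draw $L_1,\dots,L_j$ independently from $\mu$, choose $I\subseteq[j]$ uniformly, and output $\bigcup_{i\in I}L_i$.

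Call a family *$s$-generated* if it consists of the unions of all nonempty sublists of some list of $s$ nonempty sets. There are at most $2^{ns}$ such families. A sample of $\lceil ns/\gamma\rceil$ independent sets from $\nu$ misses a given family of $\nu$-probability at least $\gamma$ with probability at most $e^{-ns}$. Hence some sample meets every $s$-generated family of $\nu$-probability at least $\gamma$. Let $\mathcal H$ consist of the nonempty sets of this sample. Its size is $O(n^2e^{23\sqrt{n\lambda}})$, which is within the stated bound.

Let $\mathcal U$ be union-closed with $\mu(\mathcal U)\ge\varepsilon$. To show that $\mathcal H$ meets $\mathcal U$, it suffices to find an $s$-generated subfamily of $\mathcal U$ of $\nu$-probability at least $\gamma$.

Let $\rho$ be $\mu$ conditioned on $\mathcal U$. Call a nonempty set $Y$ *robust* if

$$\rho(\{L:v\in L\subseteq Y\})>\delta\qquad\text{for every }v\in Y.$$

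Draw $s$ sets independently from $\rho$. For a robust $Y$ and $v\in Y$, the probability that none of them satisfies $v\in L\subseteq Y$ is at most $e^{-2n}$. There are at most $n2^n<e^{2n}$ pairs $(Y,v)$. So some $s$ members of $\mathcal U$ generate a family that contains every robust set. This family is contained in $\mathcal U$. It remains to show that the robust sets have $\nu$-probability at least $\gamma$.

For each nonempty $Y$ that is not robust, fix an element $v(Y)\in Y$ witnessing this, and let $\mathcal F(Y)=\{L:v(Y)\in L\subseteq Y\}$. For all other $Y$, let $\mathcal F(Y)=\emptyset$. These families satisfy the assumption of Lemma 5.

Draw $L_1,\dots,L_j$ independently from $\rho$, and suppose that no nonempty sublist has a robust union. Let $Y$ be the union of the whole list. Some member contains $v(Y)$, and so belongs to $\mathcal F(Y)$. We move it to the last position and repeat the argument with the remaining members. This produces a permutation of the list that satisfies the event of Lemma 5. By that lemma and a union bound over permutations, our supposition has probability at most $j!\,e^{-n/j}\le1/2$.

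In the definition of $\nu$, all $j$ sets lie in $\mathcal U$ with probability at least $\varepsilon^j$. Given this, they are independent samples from $\rho$, so some sublist has a robust union with probability at least $1/2$. That sublist is selected with probability $2^{-j}$. The product of these three numbers is $\gamma$. □

## 5. Strategies That Meet the Lower Bound

In this section, $P$ has $n$ atoms and $\kappa(P)\le k$, where $k\ge1$. The solver is arbitrary. The strategies are deterministic and are not told $k$.

### 5.1 A Strategy Based on Weak Nets

**Theorem 3.** *There is a strategy whose cost is at most $|P|\cdot2^{O(\sqrt{n\log(nk)})}$.*

*Proof.* The strategy works in phases $h=1,2,\dots$. Phase $h$ starts with the set $\mathcal T$ of all $h$-tuples of nonempty sets of atoms. While $\mathcal T\ne\emptyset$, it performs the following round.

1. Let $\mu$ be the distribution of a uniformly chosen entry of a uniformly chosen tuple of $\mathcal T$. Let $\mathcal H$ be a weak $1/(2h)$-net for $\mu$, as given by Theorem 2.
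2. Add $LP(H)$ for all $H\in\mathcal H$, and call the solver. Unless the run ends, it returns a non-stable model $M$ that violates no member of $\mathcal H$.
3. Find a pivot $v(H)$ of each $H\in\mathcal H$ for $M$. Let $\mathcal U$ consist of the nonempty sets $L$ for which there is no $H\in\mathcal H$ with $v(H)\in L\subseteq H$.
4. Delete from $\mathcal T$ all tuples that have no entry in $\mathcal U$.

The family $\mathcal U$ is union-closed: if $v(H)\in L\cup L'\subseteq H$, then $L$ or $L'$ lies outside $\mathcal U$. It contains no member of $\mathcal H$, because $v(H)\in H$. Hence $\mu(\mathcal U)<1/(2h)$. The expected number of entries of a random tuple that lie in $\mathcal U$ is therefore less than $1/2$. So each round deletes more than half of $\mathcal T$, and phase $h$ has at most $hn$ rounds.

If $\kappa(P)=0$, the first call ends the run. Otherwise, let $h=\kappa(P)$, and consider a tuple that lists a sufficient family. By Lemma 1, $\mathcal U$ contains every set that $M$ violates, so this tuple is never deleted. Thus the run ends in phase $\kappa(P)$ at the latest.

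There are at most $\kappa(P)^2n$ rounds, each of cost at most $(|P|+1)|\mathcal H|+1$. Since $\kappa(P)\le\min(k,2^n)\le2^{\sqrt{n\log k}}$, the bound follows from Theorem 2. □

**Remark.** Take $k=n$ in Theorem 1(2). Together with the proof above, it shows that some distributions have no weak $1/(2n)$-net of size less than $2^{\Omega(\sqrt{n\log n})}$. Thus the exponent in Theorem 2 is optimal, up to a constant factor, for $\varepsilon=1/(2n)$. □

### 5.2 Strategies with Bounded Running Time

We now also account for internal computation. In running times, each test and each call counts as one step.

The first strategy uses a tree of *nodes*. A node $N(W,h)$ stores a set $U$, initially $W$, and has at most one child for each atom. Given a model $M$, it either returns a set that $M$ violates or fails. It keeps its state from one model to the next. On receiving $M$, it proceeds as follows.

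1. If $h=0$ or $U=\emptyset$, fail.
2. If $M$ violates $U$, return $U$.
3. Find a pivot $v$ of $U$ for $M$. If there is no child for $v$, create the child $N(U\setminus\{v\},h-1)$. Give $M$ to the child for $v$.
4. If the child returns a set, return that set. If the child fails, delete $v$ from $U$ and go to step 1.

**Lemma 6.** *Let $\mathcal L$ be a family of at most $h$ nonempty subsets of $W$. If every model given to $N(W,h)$ violates a member of $\mathcal L$, then the node never fails.*

*Proof.* We use induction on $h$. If the node is given a model at all, then $\mathcal L\neq\emptyset$ and $h\ge1$. So it suffices to show that no atom of $\bigcup\mathcal L$ is ever deleted from $U$.

Suppose that $v$ is the first such atom to be deleted. Whenever a model was given to the child for $v$, the atom $v$ was a pivot of a set $U\supseteq\bigcup\mathcal L$ for that model. By Lemma 1, the model violates a member of $\mathcal L$ that does not contain $v$. There are at most $h-1$ such members, and they are subsets of the initial set of the child. By the induction hypothesis the child does not fail, a contradiction. □

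**Theorem 4.** *There is a strategy that adds one formula after each unsuccessful call, adds at most $2n^k$ formulas in total, and runs in time $n^k\cdot\mathrm{poly}(n,|P|)$.*

*Proof.* We give each non-stable model to a root $N(\mathit{At}(P),h)$ and add the formula of the set it returns. Initially $h=1$. When the root fails, we replace it by a new root with parameter $h+1$ and give that root the same model. By Lemma 6, $h$ never exceeds $k$.

Let $R(w,h)$ be the largest number of times a node $N(W,h)$ with $|W|\le w$ can return a set. Once a set has been returned, no later model violates it. So a node returns each of its at most $w$ nonempty values of $U$ at most once in step 2. It also has at most $w$ children. Thus

$$R(w,0)=R(0,h)=0,\qquad R(w,h)\le w+w\,R(w-1,h-1).$$

This gives $R(w,1)\le w$ and, for $h\ge2$, $R(w,h)\le w(1+(w-1)^{h-1})\le w^h$. The number of additions is at most $\sum_{h=1}^kn^h\le2n^k$.

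The trees have $O(n^k)$ nodes in total, and a node that fails is never used again. Each pass through steps 1–4 either ends with the failure of the node or of one of its children, or occurs on the path along which a set is returned to the root. Such a path has at most $n$ nodes. So there are $O(n^{k+1})$ passes, and each takes polynomial time by Lemma 1. □

On the example of Section 2.2, the first root never fails. The strategy therefore adds at most $5m+1$ formulas, where *pbmodels* adds $2^m$.

The second strategy is meant for larger $k$. When $k$ is at least $n$ and polynomial in $n$, its exponent is within a factor $O(\sqrt{\log n})$ of the lower bound.

**Theorem 5.** *There is a strategy that makes at most $k\sqrt n+1$ calls and runs in time $(nk)^{O(\sqrt n)}\cdot\mathrm{poly}(|P|)$.*

*Proof.* The strategy keeps a family $\mathcal W$, initially $\{\mathit{At}(P)\}$. In each round it adds $LP(W\setminus D)$ for every $W\in\mathcal W$ and every $D\subsetneq W$ with $|D|<\sqrt n$. It then calls the solver.

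Suppose that a non-stable model $M$ is returned. For each current $W\in\mathcal W$ that has a subset violated by $M$, the strategy inserts the greatest such subset $W'$ into $\mathcal W$. Since $M$ satisfies all added formulas, $|W'|\le|W|-\sqrt n$.

Fix a sufficient family of at most $k$ loops. For each of its members $L$, consider the least size of a set in $\mathcal W$ that contains $L$. This number drops by at least $\sqrt n$ in every round in which $M$ violates $L$. So there are at most $k\sqrt n$ unsuccessful calls.

Every member of $\mathcal W$ arises from $\mathit{At}(P)$ by at most $\sqrt n$ shrinking steps, and is determined by the rounds in which they occur. Hence $|\mathcal W|\le(k\sqrt n+1)^{\sqrt n}$. In each round, a member causes at most $(n+1)^{\sqrt n}$ additions, and $W'$ is found in polynomial time by deleting pivots. □

Theorems 1, 3 and 4 have the following consequence.

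**Corollary 1.** *Consider programs $P$ with at most $n$ atoms, $|P|\le n^2$ and $\kappa(P)\le k$. Let $C(n,k)$ be the least number such that some deterministic strategy has cost at most $C(n,k)$ on all these programs, with every solver. For every fixed $\eta>0$, as $n\to\infty$,*

$$
\log C(n,k)=
\begin{cases}
\Theta(k\log n) & \text{if } 1\le k\le n^{1/2-\eta},\\[2pt]
\Theta\bigl(\sqrt{n\log k}\bigr) & \text{if } n^{1/2+\eta}\le k\le2^n .
\end{cases}
$$

*The same estimates hold for the optimal worst-case expected cost of randomized strategies, with any fixed ordered solver.*

*Proof.* In the first range, the bound of Theorem 1(1) is at least $n^{\eta k}$ for large $n$, and Theorem 4 gives cost $n^{k+O(1)}$. In the second range, $\log(nk)=O(\log k)$, so Theorems 1(2) and 3 match. The expected cost is at least half of the bound in Theorem 1. □

The bound $n^2$ on $|P|$ can be replaced by any larger fixed polynomial.

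## 6. Related Work

Loop formulas, and the method of adding them on demand, are due to Lin and Zhao (2004). Liu and Truszczyński (2006) extended both to monotone and convex constraints. Lee (2005) related loop formulas of arbitrary sets to unfounded sets. Lemmas 1 and 2 adapt familiar properties of unfounded sets to the present setting.

Lifschitz and Razborov (2006) showed that, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, some programs have no equivalent propositional formulas of polynomial size. Their result explains why $\kappa(P)$ can be large. Theorem 1 concerns programs for which it is small.

Gebser and Schaub (2005) and Gebser et al. (2011) showed that elementary loops suffice. The latter paper suggests selecting minimal unfounded sets and leaves the practical effect of this choice open. Our example shows that its worst case is exponential even when one loop formula suffices. Chen, Ji, and Lin (2013) compute in advance the loops with at most one external support rule. To our knowledge, none of this work bounds the cost of a selection method in terms of $\kappa(P)$, or gives a lower bound for all black-box selection methods.

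Several ideas in our proofs come from other areas. Hiding random sets inside a cardinality function is a standard way to prove oracle lower bounds (Svitkina & Fleischer, 2011). Angluin (1990) proved related lower bounds for learning from counterexamples, and Feldman, Immerman, Sagiv, and Shoham (2020) did so for black-box invariant inference. The proof of Theorem 3 uses the halving method (Littlestone, 1988). For $k=1$, the strategy of Theorem 4 is a form of the closure algorithm (Helmbold, Sloan, & Warmuth, 1990). Exponents close to $\sqrt n$ also arise in learning DNF formulas by DNF hypotheses (Hellerstein & Raghavan, 2005; Alekhnovich, Braverman, Feldman, Klivans, & Pitassi, 2008). There the terms that cover an example are all the subsets of one set of literals, whereas our upper bounds handle arbitrary union-closed families.

Weak nets in abstract convexity spaces were studied by Moran and Yehudayoff (2020), Holmsen and Lee (2021), and Keller and Smorodinsky (2026). Their bounds are designed for spaces of bounded Radon number. Union-closed families on $n$ elements form a convexity space whose Radon number exceeds $n$, and Theorem 2 gives nets of size subexponential in $n$ whenever $1/\varepsilon$ is subexponential. Unions of random members of a family were used by Alon and Frankl (1985). Step 1 of Lemma 5 is the wringing technique of information theory (Ahlswede, 1982). Steps 2 and 3 were suggested by the bounded total rate that Wolf, Wyner, Ziv, and Körner (1984) obtained for a write-once memory when neither writer nor reader knows its previous state.

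## 7. Conclusions

The selection of terminating loops can be exponentially worse than necessary, even when a single loop formula suffices. Strategies that combine information from several models have much better worst-case guarantees. For black-box monotone constraints, we determined the best possible guarantee up to a constant factor in the exponent, for every number $k$ of sufficient loop formulas outside the range $k=n^{1/2\pm o(1)}$.

Our bounds do not match inside that range. We also do not know whether the cost in Theorem 3 can be attained with comparable running time. Finally, the lower bound does not cover methods that inspect the representation of a constraint or introduce new atoms, and we have not evaluated the new strategies experimentally.
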